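\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red,urlcolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\OH}{\operatorname{OH}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Universality of Shiryaev--Roberts \(e\)-detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
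\citet{ramdas2026a} proved that an alarm time \(T\) is the level-\(b\) crossing time of an e-detector exactly when it obeys the optional-horizon inequality \(P(T\leq\sigma)\leq\E_P[\sigma]/b\) for all pre-change laws \(P\) and stopping times \(\sigma\). We strengthen this theorem by restricting the representing process to the form used in practice: a Shiryaev--Roberts sum of e-processes, one started at each time. Equivalently, we represent \(T\) as the first rejection among repeated, possibly randomized, sequential tests. For a single law, and for classes stable under pasting, the representation holds at the same threshold \(b\) and has the classical recursive form. For other classes the threshold may have to decrease, and we determine by how much. In i.i.d.\ exponential families with a polyhedral composite parameter set and Fisher information bounded above and below, the best guaranteed threshold is \(b/(\log b)^{1/2+o(1)}\), in every fixed dimension. Over arbitrary classes we find the best guaranteed threshold exactly; it is \(\sqrt{2b}+O(1)\). All representations recover \(T\) on every sample path.
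\end{abstract}

\noindent\textbf{Keywords:} change detection; composite null; e-detector; e-process; exponential family; optional stopping; repeated sequential tests; Shiryaev--Roberts procedure; universality.

\section{Introduction}\label{sec:intro}

A universality theorem says that all valid procedures have a certain form. The narrower that form, the more the theorem tells us. Ideally it is the form that designers of procedures already use, since then nothing is lost by continuing to use it.

For change detection with pre-change class \(\cP\), \citet[Theorem~8.3]{ramdas2026a} proved that an alarm time \(T\) satisfies
\begin{equation}\label{eq:oh}
P(T\leq\sigma)\leq\frac{\E_P[\sigma]}{b}
\qquad\text{for all }P\in\cP\text{ and all integrable stopping times }\sigma
\end{equation}
if and only if it is the first time that some e-detector reaches \(b\). The witness is \(b\1\{T\leq n\}\), and the statement that this process is an e-detector is \eqref{eq:oh} itself.

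The e-detectors constructed by \citet{shin2024} have more structure. One starts an e-process \(\Lambda^{(j)}\) at each time \(j\), valid given the past under every \(P\in\cP\), and monitors the Shiryaev--Roberts (SR) sum
\begin{equation}\label{eq:sr}
M_n=\sum_{j=1}^n\Lambda^{(j)}_n .
\end{equation}
Like the repeated tests of \citet{lorden1971}, this construction reduces change detection to sequential testing. The theorem above does not say whether the reduction loses anything. We therefore ask:

\begin{quote}
Is every alarm time satisfying \eqref{eq:oh} the crossing time of a sum of e-processes, and if so, at what threshold?
\end{quote}

Let \(s_{\cP}(b)\) be the supremum of the thresholds \(s\leq b\) at which every such alarm time is the crossing time of a sum \eqref{eq:sr}. Table~\ref{tab:main} lists our answers.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
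\toprule
Pre-change class & \(s_{\cP}(b)\) & Result\\
\midrule
One law, or a class stable under pasting & \(b\) & Theorem~\ref{thm:exact}\\
I.i.d.\ exponential family, fixed dimension & \(b/(\log b)^{1/2+o(1)}\) & Theorem~\ref{thm:expfam}\\
I.i.d.\ Gaussian mean, dimension large given \(b\) & \(b^{1/2+o(1)}\) & Proposition~\ref{prop:highdim}\\
Worst case over all classes and filtrations & \(\sqrt{2b}+O(1)\) & Theorem~\ref{thm:sqrt}\\
\bottomrule
\end{tabular}
\caption{The threshold at which sums of e-processes represent all alarm times satisfying \eqref{eq:oh}. The second row assumes the conditions of Section~\ref{sec:expfam}. Each of the last three rows combines a representation theorem with a matching counterexample.}
\label{tab:main}
\end{table}

The second row is the main result. In these models sums of e-processes are universal up to a factor of about \(\sqrt{\log b}\) in the threshold, and this factor cannot be avoided once the parameter set has more than one point. The exponent \(1/2\) depends on neither the family nor the dimension.

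\paragraph{Attribution.}
Representing \(T\) by a sum \eqref{eq:sr} at threshold \(s\) amounts to dividing each alarm among the start times \(j\leq T\), so that each start time receives conditional expected mass at most \(1/s\). For one law this can be done by backward induction. Different laws, however, may need to charge the same alarm to different start times, and a sum of composite e-processes must make one choice for all of them. In an exponential family we make the choice under a law near the maximum likelihood estimate. The work lies in coordinating these choices across the roughly \(\log b\) time scales on which an alarm can occur.

Section~\ref{sec:background} gives definitions and related work. Section~\ref{sec:attribution} develops attributions. Sections~\ref{sec:exact}, \ref{sec:sqrt} and~\ref{sec:expfam} treat stable classes, arbitrary classes and exponential families. Section~\ref{sec:discussion} discusses consequences and limitations.

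\section{Background, notation, and related work}\label{sec:background}

\subsection{Setup and conventions}

We work with a nonempty class \(\cP\) of laws on a filtered space \((\Omega,\cF,(\cF_n)_{n\geq0})\). As in \citet{shin2024}, \(\cF_0\) is trivial, so a stopping time is either identically zero or at least one everywhere. An \emph{alarm time} is a stopping time with values in \(\N\cup\{\infty\}\), where \(\N=\{1,2,\ldots\}\). Processes are real-valued, and
\[
T_s(M):=\inf\{n\geq1:M_n\geq s\}.
\]
We write \(T\in\OH(b)\) when \eqref{eq:oh} holds. By monotone convergence it suffices to check bounded \(\sigma\).

\subsection{E-detectors built from e-processes}

An \emph{e-detector} is a nonnegative adapted process with \(M_0=0\) and \(\E_P[M_\tau]\leq\E_P[\tau]\) for all \(P\in\cP\) and all bounded stopping times \(\tau\). These are the strong e-detectors of \citet{ramdas2026a}. The next notions are from \citet[Definitions~2.5--2.11]{shin2024}.

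\begin{definition}[SR e-detectors]\label{def:sr}
An \emph{\(e_j\)-process} is a nonnegative adapted process \((\Lambda^{(j)}_n)_{n\geq j}\) such that \(\E_P[\Lambda^{(j)}_\tau\mid\cF_{j-1}]\leq1\) almost surely, for every \(P\in\cP\) and every bounded stopping time \(\tau\geq j\). An \emph{SR e-detector} is a sum \eqref{eq:sr} of such processes. It is a \emph{baseline} SR e-detector if \(\Lambda^{(j)}_n=\prod_{i=j}^nL_i\), where \(L\) is nonnegative, adapted, and satisfies \(\E_P[L_n\mid\cF_{n-1}]\leq1\) for all \(P\in\cP\). In that case
\begin{equation}\label{eq:recursion}
M_n=(1+M_{n-1})L_n,\qquad M_0=0.
\end{equation}
\end{definition}

Every SR e-detector is an e-detector, because \(\{\tau\geq j\}\in\cF_{j-1}\). We call \(T\) \emph{SR-representable at scale \(s\)} if \(T=T_s(M)\) everywhere for some SR e-detector \(M\), and we define
\[
s_{\cP}(b):=\sup\{s\leq b:\text{ every }T\in\OH(b)\text{ is SR-representable at scale }s\}.
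\]

\subsection{Related work}

Sums and maxima of restarted likelihood ratios go back to \citet{page1954}, \citet{shiryaev1963} and \citet{roberts1966}. \citet{lorden1971} built change detectors from repeated one-sided tests, and \citet{shin2024} extended these constructions to composite classes using e-processes. Those papers pass from tests to detectors. We study the reverse passage.

The closest work is \citet{ramdas2026a}. Besides the representation above, that paper gives a martingale majorant for an e-detector under each law separately (its Theorem~8.10), and notes that a common majorant should not be expected. \citet{ramdas2026b} represents a weaker false-alarm criterion by a larger class of processes. \citet{saharamdas2026} construct e-detectors as infima, over \(P\), of SR sums valid for the single law \(P\). Our results bound the cost of replacing such an infimum by one sum of composite e-processes.

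Snell envelopes were used to characterize e-processes by \citet{rrlk2020}, and a common envelope for fork-convex classes was obtained by \citet{rrlk2022}; see also \citet{clerico2026} for conditionally constrained hypotheses. Theorem~\ref{thm:exact} is a direct adaptation of these ideas. The remaining results concern classes for which no common envelope is available. The proof of Theorem~\ref{thm:expfam} borrows a principle from online scheduling \citep{phillips2002}: a greedy allocation can match an optimal one when it is given somewhat larger capacities.

\section{Attributing an alarm to a start time}\label{sec:attribution}

\begin{definition}[Attribution]\label{def:attribution}
An \emph{attribution of \(T\) at scale \(s\)} is a sequence of nonnegative \(\cF_T\)-measurable weights \((\pi_j)_{j\geq1}\) such that \(\pi_j=0\) outside \(\{j\leq T<\infty\}\), \(\sum_j\pi_j=1\) on \(\{T<\infty\}\), and
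\begin{equation}\label{eq:attribution}
\E_P[\pi_j\mid\cF_{j-1}]\leq1/s
\qquad P\text{-almost surely, for all }P\in\cP\text{ and }j\geq1.
\end{equation}
\end{definition}

\begin{proposition}[Sums, attributions, and repeated tests]\label{prop:attribution}
For any class \(\cP\), alarm time \(T\) and \(s>0\), the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item \(T\) is SR-representable at scale \(s\).
\item \(T\) has an attribution at scale \(s\).
\item In the product filtration \((\widetilde\cF_n)\) that also reveals an independent uniform variable at each time, there are stopping times \(N_j\geq j\) with \(T=\min_jN_j\) and \(P(N_j<\infty\mid\widetilde\cF_{j-1})\leq1/s\) for all \(P\in\cP\).
\end{enumerate}
\end{proposition}

\begin{proof}
Under (i), put \(\pi_j=\Lambda_T^{(j)}/M_T\leq\Lambda^{(j)}_T/s\) on \(\{j\leq T<\infty\}\). Apply the \(e_j\)-property at \((T\vee j)\wedge N\) and let \(N\to\infty\) to obtain \eqref{eq:attribution}. Under (ii), \(\Lambda^{(j)}_n=s\pi_j\1\{T\leq n\}\) is adapted and at most \(s\pi_j\), so it is an \(e_j\)-process. These processes sum to \(s\1\{T\leq n\}\), which gives (i).

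Under (ii), use the uniform variable revealed at time \(T\) to draw an index with probabilities \((\pi_j)\). Let \(N_j=T\) if \(j\) is drawn and \(N_j=\infty\) otherwise. Then \(P(N_j<\infty\mid\widetilde\cF_{j-1})=\E_P[\pi_j\mid\cF_{j-1}]\), which gives (iii). Under (iii), let \(\pi_j\) be the probability, over the uniform variables alone, that \(j\) is the least index with \(N_j=T<\infty\). By Fubini's theorem \(\pi_j\) is \(\cF_T\)-measurable, and \(\E_P[\pi_j\1_A]\leq P(A)/s\) for \(A\in\cF_{j-1}\). This gives (ii).
\end{proof}

Statement (iii) is Lorden's construction, with each test allowed to depend on its start time and on the earlier data. It also exhibits \(T\) as the crossing time of the CUSUM e-detector \(\max_{j\leq n}s\1\{N_j\leq n\}\).

An attribution at one scale is an attribution at all smaller scales. Moreover, if \(T'\leq T\) has an attribution \((\pi_j)\), then \((\pi_j\1\{T<\infty\})\) is an attribution of \(T\). Our counterexamples therefore also exclude SR rules that always alarm at least as early as \(T\).

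The next lemma constructs attributions under one law, subject to predictable capacities. It charges each alarm as late as possible. Identity \eqref{eq:latest} records this: start times up to \(\sigma\) pay only for what the later ones cannot cover.

\begin{lemma}[Latest attribution]\label{lem:latest}
Fix a law \(P\), an integer \(N\), an event \(G\in\cF_T\) with \(G\subseteq\{T\leq N\}\), and bounded predictable \(c_1,\ldots,c_N\geq0\). Suppose that
\begin{equation}\label{eq:feasible}
P(G,\,T\leq\tau)\leq\E\sum_{j\leq\tau}c_j
\qquad\text{for all stopping times }\tau\leq N.
\end{equation}
Then there are predictable \(a_j\in[0,c_j]\) and \(\cF_T\)-measurable \(\pi_j\geq0\), with \(\pi_j=0\) outside \(G\cap\{j\leq T\}\cap\{a_j>0\}\), such that almost surely \(\sum_j\pi_j=\1_G\) and \(\E[\pi_j\mid\cF_{j-1}]\leq a_j\). Furthermore, for each stopping time \(\sigma\leq N\) there is a stopping time \(\tau\) with \(\sigma\leq\tau\leq N\) and
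\begin{equation}\label{eq:latest}
\E\sum_{j\leq\sigma}a_j=P(G,\,T\leq\tau)-\E\sum_{\sigma<j\leq\tau}c_j .
\end{equation}
\end{lemma}

\begin{proof}
Let \(\chi_n=\1_G\1\{T=n\}\) and \(W_N=0\). For \(n=N,\ldots,1\), using nonnegative versions, define
\[
Y_n=\E[\chi_n+W_n\mid\cF_{n-1}],\qquad a_n=Y_n\wedge c_n,\qquad W_{n-1}=Y_n-a_n .
\]
Then \(W_n+\sum_{i\leq n}(\chi_i-a_i)\) is a martingale. Given \(\sigma\), let \(\tau=\min\{n\geq\sigma:W_n=0\}\). If \(\sigma<j\leq\tau\), then \(W_{j-1}>0\), so \(a_j=c_j\). Optional stopping yields
\[
W_0=P(G,\,T\leq\tau)-\E\sum_{j\leq\sigma}a_j-\E\sum_{\sigma<j\leq\tau}c_j .
\]
With \(\sigma=0\), this and \eqref{eq:feasible} give \(W_0=0\). The display then becomes \eqref{eq:latest}.

Put \(L_n=(\chi_n+W_n)/Y_n\), with \(L_n=1\) when \(Y_n=0\). Almost surely, \(\E[L_n\mid\cF_{n-1}]=1\) and \(\chi_n+W_n=(W_{n-1}+a_n)L_n\). Backward induction shows that \(W_n=0\) almost surely on \(\{T\leq n\}\). Since \(W_0=0\) and \(\chi_n=0\) for \(n<T\), iterating the recursion shows that the weights
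\[
\pi_j=\1_G\1\{j\leq T\}\,a_j\prod_{i=j}^TL_i
\]
sum to \(\1_G\) almost surely. Optional stopping of the product gives \(\E[\pi_j\mid\cF_{j-1}]\leq a_j\).
\end{proof}

To verify \eqref{eq:oh} in the counterexamples, we use an elementary bound for likelihood ratios.

\begin{lemma}[Likelihood-ratio crossings]\label{lem:lr}
Fix \(k\geq0\) and let \(Z_n=\prod_{i=k+1}^n\zeta_i\), where \(\zeta_i>0\) is adapted, \(\E[\zeta_i\mid\cF_{i-1}]=1\), and \(\E[-\log\zeta_i\mid\cF_{i-1}]=\gamma\) for a finite constant \(\gamma\). For \(A\geq6\) and every bounded stopping time \(\sigma\),
\[
P\Bigl(\max_{n\leq\sigma}Z_n\geq A\Bigm|\cF_k\Bigr)\leq\frac{2\gamma}{A}\,\E[\sigma\mid\cF_k].
\]
\end{lemma}

\begin{proof}
The function \(f(z)=z-1-\log z\) is nonnegative, and \(f(z)\geq A/2\) for \(z\geq A\). The process \(f(Z_n)-\gamma(n-k)\), \(n\geq k\), is a martingale starting at zero. Stop it at \(k\vee(\sigma\wedge T_A(Z))\).
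\end{proof}

\section{Exact universality of the Shiryaev--Roberts recursion}\label{sec:exact}

Call \(\cP\) \emph{stable under pasting} if its laws are mutually equivalent on each \(\cF_n\) and, for all \(P,Q\in\cP\), \(n\leq N\) and \(A\in\cF_n\), some \(P'\in\cP\) satisfies
\[
P'(B)=P(B\cap A^c)+\E_P\bigl[\1_A\,Q(B\mid\cF_n)\bigr],\qquad B\in\cF_N .
\]
In words, the law may switch from \(P\) to \(Q\) on an observed event. Every singleton is stable.

\begin{theorem}[Recursive universality]\label{thm:exact}
Fix \(b>0\) and an alarm time \(T\). For every class \(\cP\), the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item \(T\in\OH(b)\).
\item \(T=T_b(M)\) for an e-detector \(M\).
\item For each \(P\in\cP\), there is a baseline SR e-detector \(V^P\) for \(\{P\}\) with \(T=T_b(V^P)\).
\end{enumerate}
If \(\cP\) is stable under pasting, they are also equivalent to:
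\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,start=4]
\item \(T=T_b(V)\) for one baseline SR e-detector \(V\) for \(\cP\).
\end{enumerate}
In particular, \(s_{\cP}(b)=b\) for stable classes.
\end{theorem}

\begin{proof}
The equivalence of (i) and (ii) is Theorem~8.3 of \citet{ramdas2026a}. It also shows that (iii) and (iv) each imply (i). As singletons are stable, it remains to derive (iv) from (i) for a stable class. Define
\[
V_n=\operatorname*{ess\,sup}_{Q,\,\tau}\ \E_Q\bigl[b\1\{T\leq\tau\}-(\tau-n)\bigm|\cF_n\bigr],
\]
over \(Q\in\cP\) and bounded stopping times \(\tau\geq n\). By (i), \(V_0=0\). We may choose versions with \(V_n=b\) on \(\{T\leq n\}\) and \(0\leq V_n\leq(b-1)^+\) on \(\{T>n\}\), since on the latter event a positive payoff requires another step. Hence \(T=T_b(V)\).

Given two members of the family defining \(V_n\), paste their laws and stopping times on the event where the second is larger. This shows that the family is closed under maxima, so \(V_n\) is an increasing limit of its members. For any member and any \(P\in\cP\), pasting \(Q\) onto \(P\) at time \(n\) shows that its conditional \(P\)-expectation given \(\cF_{n-1}\) is at most \(1+V_{n-1}\). Monotone convergence gives \(\E_P[V_n\mid\cF_{n-1}]\leq1+V_{n-1}\). Thus \eqref{eq:recursion} holds with \(L_n=V_n/(1+V_{n-1})\).
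\end{proof}

For an arbitrary class, the pointwise infimum \(\inf_PV^P_n\) also first reaches \(b\) at time \(T\). In this pathwise sense, the infimum-of-sums form of \citet{saharamdas2026} is universal at scale \(b\).

\section{A square-root law for arbitrary classes}\label{sec:sqrt}

For \(b\geq1\), let \(\Gamma\) be geometric on \(\N\) with mean \(b\), and let \(s_0(b)\) be the unique solution of
\begin{equation}\label{eq:s0}
\E\bigl[(s+1-\Gamma)^+\bigr]=1 .
\end{equation}
Jensen's inequality gives \(s_0(b)\leq b\). At integer \(s\leq b\), the left side of \eqref{eq:s0} equals
\[
\sum_{t=1}^s\bigl(1-(1-1/b)^t\bigr)=\frac{s(s+1)}{2b}+O\!\left(\frac{s^3}{b^2}\right),
\]
so \(s_0(b)=\sqrt{2b}+O(1)\).

\begin{theorem}[The best scale without assumptions]\label{thm:sqrt}
Let \(b\geq1\). For every class and filtration, every \(T\in\OH(b)\) is SR-representable at scale \(s_0(b)\). There is a class with \(s_{\cP}(b)=s_0(b)\).
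\end{theorem}

\begin{proof}
Fix \(P\) and put \(\Sigma(t)=\E_P[(t+1-T)^+]\). For \(t\in\N\), applying \eqref{eq:oh} at \(T\wedge t\) gives the truncated-mean inequality of \citet{ramdas2026a},
\[
b\bigl(\Sigma(t)-\Sigma(t-1)\bigr)=bP(T\leq t)\leq\E_P[T\wedge t]=t-\Sigma(t-1).
\]
Thus \(\Sigma(t)\leq(1-1/b)\Sigma(t-1)+t/b\), with \(\Sigma(0)=0\). The geometric law gives equality at each step, and \(\Sigma\) is linear between integers. Hence \(\Sigma(s)\leq1\) for \(s=s_0(b)\). On \(\{T<\infty\}\), set
\[
\pi_1=\frac{(s+1-T)^+}{s},\qquad \pi_j=\min\Bigl\{\frac1s,\frac1{T-1}\Bigr\}\quad(2\leq j\leq T).
\]
These weights sum to one and satisfy \eqref{eq:attribution}.

For sharpness, let \(\Omega=\N\cup\{\infty\}\), \(T(\omega)=\omega\), and \(\cF_n=\sigma(\{\infty\},\{1\},\ldots,\{n\})\) for \(n\geq1\). Let \(\cP\) consist of the law \(P_0\) of \(\Gamma\) and the laws \(P_n=b^{-1}\delta_n+(1-b^{-1})\delta_\infty\), \(n\geq2\). Inequality \eqref{eq:oh} holds under \(P_n\) because \(P_n(T<\infty)=1/b\). It holds under \(P_0\) because \(P_0(T=j,\,\sigma\geq j)\leq P_0(\sigma\geq j)/b\) for every \(j\).

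Take an attribution at any scale \(s\). For \(2\leq j\leq n\), the law \(P_n\) conditioned on the \(\cF_{j-1}\)-atom \(\{j\leq T<\infty\}\) is \(\delta_n\). Therefore \(\pi_j(n)\leq1/s\), and so \(s\pi_1(n)\geq(s+1-n)^+\) for all \(n\in\N\). Integrating under \(P_0\) gives \(\E[(s+1-\Gamma)^+]\leq1\), that is, \(s\leq s_0(b)\).
\end{proof}

\section{Universality in exponential families}\label{sec:expfam}

Under \(P_\theta\), let \(X_1,X_2,\ldots\) be i.i.d.\ with density \(\exp\{\ip{\theta}{t(x)}-\psi(\theta)\}\), and let \(\cF_n=\sigma(X_1,\ldots,X_n)\). Take \(\cP=\{P_\theta:\theta\in\Theta\}\). We assume that \(\Theta\subseteq\mathbb R^d\) is a closed convex polyhedron with more than one point, that it lies in the interior of the natural parameter space, and that
\begin{equation}\label{eq:hessian}
\alpha I_d\preceq\nabla^2\psi(\theta)\preceq\beta I_d\qquad(\theta\in\Theta)
\end{equation}
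for constants \(0<\alpha\leq1\leq\beta\). This covers a Gaussian mean with known nonsingular covariance, ranging over \(\mathbb R^d\) or a half-space. It also covers any minimal exponential family on a compact polytope of interior natural parameters, such as a Bernoulli or Poisson mean in a compact interior interval. Independent randomization may be included in the \(X_i\).

\begin{theorem}[Universality up to \(\sqrt{\log b}\)]\label{thm:expfam}
There is a constant \(C\), depending only on the model, such that for all large \(b\),
\begin{equation}\label{eq:main}
\frac{b}{C\sqrt{\log b}\,(\log\log b)^{4d+8}}
\;\leq\; s_{\cP}(b)\;\leq\;
\frac{b\,e^{C\sqrt{\log\log b}}}{\sqrt{\log b}} .
\end{equation}
In particular, \(s_{\cP}(b)=b/(\log b)^{1/2+o(1)}\).
\end{theorem}

Sections~\ref{sec:cells} and~\ref{sec:construction} prove the left inequality, and Section~\ref{sec:sharp} proves the right one. In these proofs, \(c\) and \(C\) are positive constants that depend only on the model and may change from line to line. The meaning of ``large \(b\)'' also depends only on the model.

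Write \(S_n=\sum_{i\leq n}t(X_i)\), \(\mu=\nabla\psi\), and
\[
D(\theta,\vartheta)=\psi(\theta)-\psi(\vartheta)-\ip{\mu(\vartheta)}{\theta-\vartheta}.
\]
By \eqref{eq:hessian}, \(\mu\) is \(\beta\)-Lipschitz on \(\Theta\), and \(\frac\alpha2|\theta-\vartheta|^2\leq D(\theta,\vartheta)\leq\frac\beta2|\theta-\vartheta|^2\). The log-likelihood ratio of \(P_\theta\) to \(P_\vartheta\) on \(\cF_n\) is
\begin{equation}\label{eq:llr}
\ell_n(\theta,\vartheta)=\ip{\theta-\vartheta}{S_n-n\mu(\vartheta)}-nD(\theta,\vartheta).
\end{equation}

\subsection{Localizing the alarm}\label{sec:cells}

Fix \(T\in\OH(b)\), and put \(R=\log\log b\) and \(N=\lfloor b\rfloor\). We split \(\{T<\infty\}\) into finitely many pieces and define weights on each. The \emph{cost} of a piece is an almost sure bound on \(\E_\theta[\pi_j\mid\cF_{j-1}]\) for its weights, uniform in \(\theta\) and \(j\). Costs add, so by Proposition~\ref{prop:attribution} it suffices to bound each cost by
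\begin{equation}\label{eq:target}
CR^{4d+8}e^{R/2}/b .
\end{equation}

On \(\{T\leq R^4\}\), take \(\pi_1=1\), at cost \(R^4/b\). On \(\{b<T<\infty\}\), take \(\pi_j=1/T\) for \(j\leq T\), at cost \(1/b\). For the rest, let \(\widehat\theta_n\) be the maximum likelihood estimate over \(\Theta\). By strong concavity it exists, is unique, and is continuous in \(S_n\). The relative interiors of the finitely many faces of \(\Theta\), including \(\Theta\) itself, partition \(\Theta\). We may therefore fix a face \(F\) and treat the piece
\[
G=\{R^4<T\leq b,\ \widehat\theta_T\in\operatorname{relint}F\}.
\]

Let \(n_k=R^4(1+R^{-2})^k\) for those \(k\geq0\) with \(n_k<b\). There are at most \(2R^2e^R\) such \emph{levels} \(k\). At level \(k\), choose a maximal \((R\sqrt{n_k})^{-1}\)-separated subset of \(F\). A \emph{cell} \(J\) consists of a level \(k\) and a point \(\theta_J\) of this set; we write \(n_J=n_k\). Breaking ties in a fixed order, partition \(G\) into events \(G_J\in\cF_T\) on which
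\begin{equation}\label{eq:cell}
n_J<T\leq(1+R^{-2})n_J,\qquad|\widehat\theta_T-\theta_J|\leq\frac1{R\sqrt{n_J}} .
\end{equation}
Write \(P_J\) and \(\E_J\) for \(P_{\theta_J}\) and \(\E_{\theta_J}\). For \(\theta\in\Theta\), define
\[
r_J(\theta)=\sqrt{n_J}\,|\theta-\theta_J|,\qquad
w_J(\theta)=e^{-n_JD(\theta,\theta_J)}\leq e^{-\alpha r_J(\theta)^2/2}.
\]
Call \(J\) \emph{visible} from \(\theta\) if \(r_J(\theta)\leq R\). By a volume comparison, each level has at most \((1+2Rx)^d\) cells with \(r_J(\theta)\leq x\). So there are at most \(CR^{2d}\) visible cells per level, and at most \(CR^{2d+2}e^R\) in all. For large \(b\), the same count gives
\begin{equation}\label{eq:tail}
\sum_{J\text{ not visible}}e^{-\alpha r_J(\theta)^2/4}
\leq2R^2e^R\sum_{i\geq0}\bigl(1+2R(R+i+1)\bigr)^de^{-\alpha(R+i)^2/4}\leq\frac14 .
\end{equation}

Alarms in \(G_J\) will be charged only to start times \(j\leq U_J\), where
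\[
U_J=\min\Bigl\{i\geq1:\ i\geq n_J/R^2\ \text{ or }\ |S_i-i\mu(\theta_J)|\geq\sqrt{n_J}/R\Bigr\}.
\]
Note that \(U_J\leq n_J\), so \(U_J<T\) on \(G_J\).

\begin{lemma}[Local estimates]\label{lem:local}
Let \(\theta\in\Theta\), and put \(\varepsilon_J=2\beta\bigl(r_J(\theta)/R+r_J(\theta)^2/R^2\bigr)\).
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item On \(\{j\leq U_J\}\), we have \(|\ell_{j-1}(\theta,\theta_J)|\leq\varepsilon_J\).
\item On \(G_J\), we have \(\ell_T(\theta,\theta_J)\leq\log w_J(\theta)+\varepsilon_J\). If \(\theta\in F\), then also \(\ell_T(\theta,\theta_J)\geq\log w_J(\theta)-\varepsilon_J\).
\item For every bounded stopping time \(\rho\),
\[
\sum_{J\text{ visible from }\theta}P_\theta(G_J,\ U_J\leq\rho)\leq\frac{CR^2}{b}\,\E_\theta[\rho].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:llr}, since neither condition defining \(U_J\) holds at time \(j-1\).

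For (b), let \(g=S_T-T\mu(\widehat\theta_T)\). Optimality of \(\widehat\theta_T\) gives \(\ip{\vartheta-\widehat\theta_T}{g}\leq0\) for \(\vartheta\in\Theta\). Equality holds for \(\vartheta\in F\), because \(\widehat\theta_T\in\operatorname{relint}F\). In the identity
\[
\ell_T(\theta,\theta_J)=\ip{\theta-\theta_J}{g}+T\ip{\theta-\theta_J}{\mu(\widehat\theta_T)-\mu(\theta_J)}-TD(\theta,\theta_J),
\]
the first term is therefore nonpositive, and it vanishes if \(\theta\in F\). By \eqref{eq:cell}, the second has absolute value at most \(2\beta r_J(\theta)/R\), and the third differs from \(\log w_J(\theta)\) by at most \(\beta r_J(\theta)^2/(2R^2)\).

For (c), let \(H_i=i+\max_{l\leq i}|S_l-l\mu(\theta)|^2\). If \(J\) is visible and \(U_J<n_J/(2\beta R^2)\), then
\[
|S_{U_J}-U_J\mu(\theta)|\geq\frac{\sqrt{n_J}}R-U_J\frac{\beta R}{\sqrt{n_J}}\geq\frac{\sqrt{n_J}}{2R}.
\]
Hence \(H_{U_J}\geq n_J/(4\beta R^2)\) for every visible \(J\). On each of the disjoint events in (c) we thus have \(T\leq2n_J\leq8\beta R^2H_\rho\). The variable \(\lfloor8\beta R^2H_\rho\rfloor\) is \(\cF_\rho\)-measurable and at least \(\rho\), so it is a stopping time. Doob's \(L^2\) inequality and Wald's identity give \(\E_\theta[H_\rho]\leq(1+4d\beta)\E_\theta[\rho]\). Now apply \eqref{eq:oh} at that stopping time.
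\end{proof}

If \(J\) is visible from \(\theta\), then \(\varepsilon_J\leq4\beta\). Part (a), applied term by term, then gives
\begin{equation}\label{eq:transfer}
c\,\E_\theta\sum_{j\leq U_J}f_j\leq\E_J\sum_{j\leq U_J}f_j\leq C\,\E_\theta\sum_{j\leq U_J}f_j
\qquad\text{for every predictable }f\geq0.
\end{equation}

\subsection{A common attribution}\label{sec:construction}

Put
\[
\kappa=R^{2d+5}e^{R/2}/b,\qquad C_0=e^{2\beta}.
\]
We treat the levels in increasing order. For each cell \(J\), Lemma~\ref{lem:latest} under \(P_J\) will produce weights \(\pi_{J,j}\) for \(G_J\) and predictable charges \(a_{J,j}\in[0,\kappa]\). The load on start time \(j\) from levels well below \(n\), as seen from \(\theta\), is
\[
B_j(\theta,n)=\sum_{J:\,n_J\leq n/R^4}w_J(\theta)\,a_{J,j}.
\]
This load varies slowly with \(\theta\). For \(\theta,\vartheta\in\Theta\),
\begin{equation}\label{eq:slow}
\sqrt n\,|\theta-\vartheta|\leq R\quad\Longrightarrow\quad B_j(\theta,n)\leq C_0\bigl(B_j(\vartheta,n)+\kappa\bigr).
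\end{equation}
Indeed, each cell in the sum has \(\sqrt{n_J}|\theta-\vartheta|\leq1/R\). If it is visible from \(\theta\), the gradient of \(n_JD(\cdot,\theta_J)\) has norm at most \(2\beta R\sqrt{n_J}\) between \(\theta\) and \(\vartheta\), so \(w_J(\theta)\leq C_0w_J(\vartheta)\). The other cells contribute at most \(\kappa/4\) by \eqref{eq:tail}.

A cell \(I\) receives the capacities
\begin{equation}\label{eq:caps}
c_{I,j}=\kappa\,\1\bigl\{j\leq U_I,\ B_j(\theta_I,n_I)\leq2C_0\kappa\bigr\}.
\end{equation}
These are predictable and involve only lower levels. They close a start time once it is heavily loaded. The key point is that enough start times remain open.

\begin{lemma}[The construction never runs out of capacity]\label{lem:capacity}
For large \(b\), the following holds for every cell \(I\). If all cells at lower levels have been treated by Lemma~\ref{lem:latest} with capacities \eqref{eq:caps}, then \eqref{eq:feasible} holds for \(P_I\), \(G_I\) and \((c_{I,j})_{j\leq N}\).
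\end{lemma}

\begin{proof}
Write \(\theta=\theta_I\), \(w_J=w_J(\theta)\), \(B_j=B_j(\theta,n_I)\) and \(O_j=\1\{B_j\leq\kappa\}\). Let \(\sigma\) maximize
\[
\Phi(\tau)=\E_\theta\sum_{j\leq\tau}\bigl(\tfrac12-O_j\bigr)
\]
over stopping times \(\tau\leq N\); a maximizer exists by backward induction. We will show that \(\Phi(\sigma)\leq0\). Comparing \(\sigma\) with \(\sigma\vee\rho\) gives
\begin{equation}\label{eq:open}
\E_\theta\sum_{\sigma<j\leq\rho}O_j\geq\tfrac12\,\E_\theta\bigl[(\rho-\sigma)^+\bigr]
\qquad\text{for all stopping times }\rho\leq N.
\end{equation}

\emph{Step 1: charges made up to \(\sigma\).}
Let \(\mathcal V\) be the set of cells visible from \(\theta\) with \(n_J\leq n_I/R^4\). For \(J\in\mathcal V\), let \(\tau_J\) be the stopping time that \eqref{eq:latest} associates with \(\sigma\), and put
\[
\rho_J=\tau_J\wedge U_J,\qquad\Delta_J=\E_\theta\bigl[(\rho_J-\sigma)^+\bigr],\qquad x_J=\E_J\sum_{j\leq\sigma}a_{J,j}.
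\]
If \(O_j=1\), then \eqref{eq:slow} gives \(B_j(\theta_J,n_J)\leq C_0(B_j(\theta,n_J)+\kappa)\leq2C_0\kappa\). Thus \(c_{J,j}\geq\kappa O_j\1\{j\leq U_J\}\). By \eqref{eq:transfer} and \eqref{eq:open},
\[
\E_J\sum_{\sigma<j\leq\tau_J}c_{J,j}\geq c\kappa\Delta_J .
\]
On \(G_J\), the event \(T\leq\tau_J\) implies \(U_J\leq\rho_J\). Hence \eqref{eq:latest} yields
\begin{equation}\label{eq:xJ}
x_J\leq P_J(G_J,\ U_J\leq\rho_J)-c\kappa\Delta_J .
\end{equation}

\emph{Step 2: cells of small weight.}
By Lemma~\ref{lem:local}(c) at \(\theta_J\) and then \eqref{eq:transfer}, the probability in \eqref{eq:xJ} is at most
\[
\frac{CR^2}b\E_J[\rho_J]\leq\frac{CR^2}b\bigl(\E_\theta[\sigma]+\Delta_J\bigr).
\]
For large \(b\), the negative term in \eqref{eq:xJ} absorbs the \(\Delta_J\) term, leaving \(x_J\leq CR^2\E_\theta[\sigma]/b\). Since \(|\mathcal V|\leq CR^{2d+2}e^R\),
\begin{equation}\label{eq:light}
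\sum_{J\in\mathcal V:\,w_J<e^{-R/2}}w_Jx_J\leq\frac{CR^{2d+4}e^{R/2}}b\,\E_\theta[\sigma]=\frac{C\kappa}R\,\E_\theta[\sigma].
\end{equation}

\emph{Step 3: cells of large weight.}
Let \(\mathcal H=\{J\in\mathcal V:w_J\geq e^{-R/2}\}\). The event \(G_J\cap\{U_J\leq\rho_J\}\) belongs to \(\cF_T\), and \(\theta\in F\). So Lemma~\ref{lem:local}(b) gives
\[
w_JP_J(G_J,\ U_J\leq\rho_J)\leq CP_\theta(G_J,\ U_J\leq\rho_J).
\]
Apply Lemma~\ref{lem:local}(c) at \(\theta\) to the single stopping time \(\rho=\sigma\vee\max_{J\in\mathcal H}\rho_J\), whose mean is at most \(\E_\theta[\sigma]+\sum_{J\in\mathcal H}\Delta_J\). With \eqref{eq:xJ}, this gives
\begin{equation}\label{eq:heavy}
\sum_{J\in\mathcal H}w_Jx_J
\leq\frac{CR^2}b\Bigl(\E_\theta[\sigma]+\sum_{J\in\mathcal H}\Delta_J\Bigr)-c\kappa e^{-R/2}\sum_{J\in\mathcal H}\Delta_J
\leq\frac{CR^2}b\,\E_\theta[\sigma]
\end{equation}
for large \(b\), because \(\kappa e^{-R/2}=R^{2d+5}/b\).

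\emph{Step 4: conclusion.}
Use \eqref{eq:transfer}, \eqref{eq:light} and \eqref{eq:heavy} for the visible cells, and \eqref{eq:tail} for the others. For large \(b\),
\[
\kappa\,\E_\theta\sum_{j\leq\sigma}(1-O_j)\leq\E_\theta\sum_{j\leq\sigma}B_j
\leq C\sum_{J\in\mathcal V}w_Jx_J+\frac\kappa4\E_\theta[\sigma]\leq\frac\kappa2\E_\theta[\sigma].
\]
This says \(\Phi(\sigma)\leq0\), so \(\Phi\leq0\) at every stopping time bounded by \(N\). For any such \(\tau\), Lemma~\ref{lem:local}(c) with \(\rho=\tau\wedge U_I\) now gives
\[
P_\theta(G_I,\ T\leq\tau)\leq\frac{CR^2}b\E_\theta[\tau\wedge U_I]\leq\frac\kappa2\E_\theta[\tau\wedge U_I]
\leq\kappa\,\E_\theta\sum_{j\leq\tau\wedge U_I}O_j\leq\E_\theta\sum_{j\leq\tau}c_{I,j}.
\]
None of the constants depends on the level of \(I\).
\end{proof}

\begin{proof}[Proof of the left inequality in \eqref{eq:main}]
By Lemma~\ref{lem:capacity} and induction, all cells can be treated. Put \(\pi_j=\sum_J\pi_{J,j}\). These weights sum to \(\1_G\) outside an \(\cF_T\)-measurable subset of \(G\). That subset is null for every \(\theta\), because the laws are equivalent on \(\cF_N\) and there are countably many cells. On it, put all the weight on \(j=1\).

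Fix any \(\theta\in\Theta\). The weight \(\pi_{J,j}\) vanishes outside \(G_J\cap\{j\leq U_J\}\), so Lemma~\ref{lem:local}(a) and (b) give
\[
\E_\theta[\pi_{J,j}\mid\cF_{j-1}]
=\E_J\bigl[\pi_{J,j}\,e^{\ell_T(\theta,\theta_J)-\ell_{j-1}(\theta,\theta_J)}\bigm|\cF_{j-1}\bigr]
\leq e^{2\varepsilon_J}w_J(\theta)\,a_{J,j}.
\]
If \(J\) is not visible from \(\theta\), then \(2\varepsilon_J\leq8\beta r_J(\theta)^2/R^2\leq\alpha r_J(\theta)^2/4\). By \eqref{eq:tail},
\[
\E_\theta[\pi_j\mid\cF_{j-1}]\leq\frac\kappa4+C\sum_{J\text{ visible}}w_J(\theta)\,a_{J,j}.
\]
We bound the last sum pathwise. If it is nonzero, let \(I\) have the highest level among visible cells with \(a_{I,j}>0\). Then \(c_{I,j}>0\), so \(B_j(\theta_I,n_I)\leq2C_0\kappa\), and \eqref{eq:slow} gives \(B_j(\theta,n_I)\leq C\kappa\). The remaining nonzero terms have \(n_I/R^4<n_J\leq n_I\). They occupy at most \(CR^3\) levels, each with at most \(CR^{2d}\) visible cells, and each term is at most \(\kappa\). The cost of \(G\) is therefore at most \(CR^{2d+3}\kappa\), which is \eqref{eq:target}.
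\end{proof}

\subsection{The exponent \texorpdfstring{\(1/2\)}{1/2} cannot be improved}\label{sec:sharp}

We construct a rule with \(K\asymp\log b\) ways to alarm, each on its own time scale. A parameter \(\theta_k\) needs the \(k\)th kind of alarm to be charged to the first few start times. Another parameter \(\theta_0\) cannot afford this for all \(k\) at once.

\begin{proof}[Proof of the right inequality in \eqref{eq:main}]
\emph{The rule.}
Fix a nondegenerate segment in \(\Theta\) with endpoint \(\theta_0\). As \(t(X_1)\) is not constant, there is a set \(\mathcal A\) on which \(t\) is bounded and for which \(q:=P_{\theta_0}(X_1\in\mathcal A)\) lies in \((0,1)\). Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
P_\theta(X_1\in\mathcal A)\leq qe^{C|\theta-\theta_0|}\qquad(\theta\in\Theta).
\end{equation}
For a large integer \(m\), put \(K=\lfloor m/3\rfloor\), \(\lambda=\sqrt K\) and \(h=\log\lambda\). For \(K<k\leq2K\), now let \(n_k=\lceil q^{-k}/\lambda\rceil\), so that \(n_k\geq m^2\). Choose \(\theta_k\) on the segment with \(n_kD(\theta_0,\theta_k)=h\). Then \(\sqrt{n_k}\,|\theta_k-\theta_0|\leq C\sqrt h\). Let \(\xi=\min\{i:X_i\notin\mathcal A\}\), and define
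\begin{align*}
E_k&=\bigl\{|S_{k+n_k}-S_k-n_k\mu(\theta_k)|^2\leq2d\beta n_k\bigr\},\\
E_k'&=\{X_i\in\mathcal A\text{ for all }k+n_k<i\leq m+n_k\},\\
G_k&=\{\xi=k\}\cap E_k\cap E_k'.
\end{align*}
The events \(G_k\) are disjoint. Set \(T=m+n_k\) on \(G_k\), and \(T=\infty\) elsewhere.

\emph{Optional-horizon validity.}
Fix \(\theta\in\Theta\) and a bounded stopping time \(\sigma\geq1\). Put \(z_k=n_kD(\theta,\theta_k)\) and \(y_k=\sqrt{n_k}\,|\theta-\theta_0|\). Then
\begin{equation}\label{eq:yk}
m|\theta-\theta_0|\leq y_k\leq C\bigl(\sqrt{z_k}+\sqrt h\bigr).
\end{equation}

Suppose first that \(z_k<h-1\). Both \(\theta\) and \(\theta_0\) are then within \(C\sqrt{h/n_k}\) of \(\theta_k\), so the mean value theorem gives \(1<|z_k-h|\leq C\sqrt h\,y_k\). Thus \(c/\sqrt h\leq y_k\leq C\sqrt h\). Since \(n_k\) grows geometrically, this happens for at most \(C\log h\) indices. For each of them, \(G_k\) requires \(m-1\) specified observations to lie in \(\mathcal A\), so \eqref{eq:pinsker} and \eqref{eq:yk} give \(P_\theta(G_k)\leq q^me^{C\sqrt h}\).

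Suppose next that \(z_k\geq h-1\). On \(E_k\), the likelihood ratio of \(\theta_k\) to \(\theta\) for observations \(k+1,\ldots,k+n_k\) is at least \(e^{z_k-C\sqrt{z_k}}\geq6\), by \eqref{eq:llr}. Lemma~\ref{lem:lr}, with \(\gamma=D(\theta_k,\theta)\leq Cz_k/n_k\), gives
\[
P_\theta(E_k,\ \sigma\geq k+n_k\mid\cF_k)\leq n_k^{-1}e^{-z_k+C\sqrt{z_k}}\,\E_\theta[\sigma\mid\cF_k].
\]
The event \(E_k'\) is independent of \(\cF_{k+n_k}\) and has probability at most \(q^{m-k}e^{C\sqrt{z_k}}\). Using \(n_k^{-1}\leq e^hq^k\) and \(z_k\geq h-1\), we obtain, for large \(m\),
\[
P_\theta(G_k,\ T\leq\sigma)\leq q^me^{h-z_k+C\sqrt{z_k}}\,\E_\theta[\sigma\1\{\xi=k\}]
\leq q^me^{C\sqrt h}\,\E_\theta[\sigma\1\{\xi=k\}].
\]
Summing over both kinds of index shows that \(T\in\OH(b_m)\), where \(b_m=q^{-m}e^{-C_1\sqrt h}\) for a constant \(C_1\).

\emph{The scale of any attribution.}
Let \((\pi_j)\) be an attribution at scale \(s\). Let \(\nu_k\) be the law under which the first \(k\) observations have parameter \(\theta_0\) and the later ones have parameter \(\theta_k\). On \(\mathcal A\), the one-observation log-likelihood ratio between these parameters has absolute value at most \(C|\theta_k-\theta_0|\leq C\sqrt h/m\). Markov's inequality gives \(\nu_k(E_k)\geq1/2\). With \eqref{eq:llr}, these facts yield
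\[
\nu_k(G_k)\geq q^me^{-C\sqrt h},\qquad
\frac{d\nu_k}{dP_{\theta_0}}\bigg|_{\cF_{m+n_k}}\leq\lambda e^{C\sqrt h}\quad\text{on }G_k .
\]
For \(j>k\), the laws \(\nu_k\) and \(P_{\theta_k}\) are equivalent on \(\cF_{j-1}\) and have the same conditional law given \(\cF_{j-1}\). So \eqref{eq:attribution} gives
\[
\sum_{j>k}\E_{\nu_k}[\1_{G_k}\pi_j]\leq\frac{(m+n_k)P_{\theta_0}(\xi=k)}s\leq\frac{C}{\lambda s}.
\]
For \(j\leq k\), change measure to \(P_{\theta_0}\). Since the weights sum to one on \(G_k\),
\[
q^me^{-C\sqrt h}\leq\lambda e^{C\sqrt h}\,\E_{\theta_0}\Bigl[\1_{G_k}\sum_{j\leq\xi}\pi_j\Bigr]+\frac C{\lambda s}.
\]
As \(\{\xi\geq j\}\in\cF_{j-1}\), we have \(\E_{\theta_0}\sum_{j\leq\xi}\pi_j\leq\E_{\theta_0}[\xi]/s=1/((1-q)s)\). Summing the last display over the \(K=\lambda^2\) values of \(k\) gives
\[
s\leq q^{-m}e^{C\sqrt h}/\lambda .
\]

Finally, for large \(b\), take the least \(m\geq3\) with \(b_m\geq b\). Then \(m\asymp\log b\) and \(q^{-m}\leq q^{-1}be^{C_1\sqrt h}\). The rule belongs to \(\OH(b)\), and every attribution has \(s\leq be^{C\sqrt{\log\log b}}/\sqrt{\log b}\).
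\end{proof}

\subsection{Independence alone is not enough}

The constants in Theorem~\ref{thm:expfam} must depend on the dimension. In high dimension, i.i.d.\ Gaussian observations come close to the worst case of Theorem~\ref{thm:sqrt}.

\begin{proposition}[High-dimensional Gaussian means]\label{prop:highdim}
Let \(\cP\) consist of the i.i.d.\ laws \(N(\theta,I_d)\), \(\theta\in\mathbb R^d\). There is an absolute constant \(C\) such that, for each large \(b\) and all \(d\geq d_0(b)\),
\[
s_0(b)\leq s_{\cP}(b)\leq C\sqrt{b\log b}.
\]
\end{proposition}

\begin{proof}
The first inequality is Theorem~\ref{thm:sqrt}. For the second, let \(A=\sqrt{b\log b}\), \(\delta=\sqrt{A/(2b)}\) and \(N=2+\lceil4\delta^{-2}\log A\rceil=O(A)\). The direction \(u=(X_1-X_2)/|X_1-X_2|\) is uniform on the sphere under every \(\theta\). Define
\[
Z_n=\prod_{i=3}^ne^{\delta\ip{u}{X_i}-\delta^2/2},\qquad E=\{|X_1|^2\leq d+d^{2/3}\}.
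\]
Let \(T=T_A(Z)\) if \(E\) occurs, \(T_A(Z)\leq N\), and \(Z_{T_A(Z)}\leq2A\). Otherwise let \(T=\infty\).

We check \eqref{eq:oh} for bounded \(\sigma\geq1\). If \(|\theta|^2>2d^{2/3}\), Chebyshev's inequality gives \(P_\theta(E)\leq10d^{-1/3}\leq1/b\) for large \(d\), which suffices. Otherwise, let \(\widetilde P\) be the law obtained from \(P_\theta\) by changing the conditional mean of \(X_3,X_4,\ldots\) to \(\theta-\ip u\theta u\). Lemma~\ref{lem:lr} gives \(\widetilde P(T\leq\sigma)\leq\widetilde\E[\sigma\wedge N]/(2b)\). On \(\cF_N\), the Kullback--Leibler divergence between the two laws is at most \(N|\theta|^2/(2d)\leq Nd^{-1/3}\). Their total variation distance \(\eta\) therefore tends to zero as \(d\to\infty\), uniformly in these \(\theta\). For large \(d\),
\[
P_\theta(T\leq\sigma)\leq\eta+\frac{\E_\theta[\sigma]+N\eta}{2b}\leq\frac{\E_\theta[\sigma]}b .
\]

Now take an attribution at scale \(s\). Let \(\nu\) give \(X_1,X_2\) mean zero and the later observations conditional mean \(\delta u\), so that \(d\nu/dP_0=Z_n\) on \(\cF_n\). Under \(\nu\), the increments of \(\log Z\) are i.i.d.\ \(N(\delta^2/2,\delta^2)\). As \(b\to\infty\), with probability tending to one, \(Z_N\geq A\) and none of the increments up to time \(N\) exceeds \(\log2\). Also \(\nu(E)\to1\) as \(d\to\infty\). Hence \(\nu(T<\infty)\geq1/2\).

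For each fixed history, the Gaussian integral defining \(\E_\theta[\pi_j\mid\cF_{j-1}]\) is continuous in \(\theta\). Using a countable dense set of parameters, \eqref{eq:attribution} therefore holds for all \(\theta\) simultaneously, outside one null set of histories. For \(j\geq3\) we may take \(\theta=\delta u\), which gives \(\E_\nu[\pi_j]\leq1/s\). For \(j=1,2\), we have \(\E_\nu[\pi_j]\leq2A\,\E_0[\pi_j]\leq2A/s\). Thus \(1/2\leq(4A+N)/s\).
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Consequences for detection delay}

The representations leave \(T\) unchanged, so they preserve its delay under every post-change law and every changepoint. For any performance criterion \(\mathcal D\) and any \(s<s_{\cP}(b)\),
\[
\inf_{M\text{ SR}}\mathcal D\bigl(T_s(M)\bigr)\leq\inf_{T\in\OH(b)}\mathcal D(T)\leq\inf_{M\text{ SR}}\mathcal D\bigl(T_b(M)\bigr).
\]
A delay lower bound proved for all sums of e-processes thus extends to all e-detectors. In the exponential families above, the extension changes the log-threshold by \((\tfrac12+o(1))\log\log b\). Our counterexamples show that this change is necessary for pathwise recovery or domination. They do not show a loss in the optimal value of a particular criterion, such as Lorden's delay.

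\subsection{Scope of the representations}

As in \citet{ramdas2026a}, each representation concerns one rule at one threshold. Outside stable classes, the e-processes we construct may depend on the whole history, and we make no claim that they are efficient to compute. The exact lower-order factor in \eqref{eq:main} remains open, as does the case of parameter sets with curved boundaries.

\section{Conclusion}

Every alarm time with optional-horizon control at scale \(b\) can be recovered from sequential tests started at successive times. The threshold stays at \(b\) for classes stable under pasting. It falls to \(b/(\log b)^{1/2+o(1)}\) in the composite exponential families considered here, and to \(s_0(b)=\sqrt{2b}+O(1)\) in the worst case. These losses are the price of using the same tests under every pre-change law.

\end{document}
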